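# A Weak Coupling Criterion for Firing Rate Networks with Steep Transfer Functions and Correlated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximations to the statistics of noisy firing rate networks commonly assume weak coupling. The standard rigorous conditions for this become empty as the transfer functions steepen, or as the network grows under strong synaptic scaling. Here we give a condition that does neither. For Wilson–Cowan networks with bounded sigmoids and correlated white noise, two trajectories driven by the same noise converge exponentially in mean square if the spectral norm of the coupling is below an explicit threshold. The threshold depends only on the noise and the time constants. The connectivity is otherwise arbitrary, and the input correlation matrix may be singular. With unit time constants and noise amplitudes and uniform input correlation $c\in[0,1)$, the best threshold valid for all networks lies between $\sqrt{1-c}/12$ and $\sqrt{\pi(1-c)}$. For unit time constants, input correlations with bounded spectrum and weak coupling, we also prove that the reduction method of Barreiro and Ly gives the mean and covariance of the activity with a per-cell error of second order in the coupling. This bound is uniform in network size and slope.

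## I. Introduction

Cortical neurons fluctuate from trial to trial, and nearby cells share part of these fluctuations [1]. Firing rate models [2] with correlated background noise are a common setting for studying how connectivity reshapes this variability. Barreiro and Ly [3] introduced a fast self-consistent approximation to the first and second order statistics of such models. It treats pairs of activity variables as normal, which they interpret as a weak coupling assumption.

Their simulations raise the question of what the coupling must be weak compared to. The usual answer is the inverse slope of the transfer function, but their sigmoids are close to steps on the scale of the noise. Another answer bounds the summed absolute weights of a cell. That sum diverges when synapses scale as the inverse square root of network size, and yet they found errors fairly insensitive to size under this scaling. Neither answer gives any role to the input correlations.

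Here we show that it is enough to compare the *spectral norm* of the coupling with the *noise amplitude*, discounted by a factor that measures how widely the noise is shared. We:

i) prove a criterion for forgetting the initial state that involves neither size nor slope (Theorem 1);

ii) show that its dependence on a uniform input correlation is optimal up to a constant factor, for cells with equal time constants and noise amplitudes (Theorem 2);

iii) deduce size- and slope-independent error bounds for the method of [3], for unit time constants and input correlations with bounded spectrum (Theorem 3).

Earlier work is compared in the Discussion, and the longer derivations are in the Appendices.

## II. Neural Network Model

As in [3], the activities of cells $j=1,\dots,N$ obey

$$
\tau_j\,dx_j=\Big[-x_j+\mu_j+\sum_{k=1}^N g_{jk}F_k(x_k)\Big]dt+\sigma_j\,dW_j, \tag{1}
$$

with $\tau_j,\sigma_j>0$. The coupling matrix $G=(g_{jk})$ is any real matrix. The $W_j$ are standard Wiener processes with $dW_j\,dW_k=c_{jk}\,dt$. The matrix $\mathbf{Cr}=(c_{jk})$ is any correlation matrix, that is, any positive semidefinite matrix with unit diagonal.

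Each $F_k$ is a *sigmoid*: a smooth nondecreasing function from $\mathbb R$ to $[0,1]$ with bounded derivatives. The sizes of those derivatives enter none of our results. What we use is $\int F_k'\le1$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. Expectation given the past up to time $s$ is $\mathbb E_s$, and $a\wedge b=\min(a,b)$. The stationary statistics of interest are

$$
m=\mathbb E\,x,\qquad \Sigma=\mathrm{Cov}(x),\qquad \nu=\mathbb E\,F(x),\qquad \mathrm{Cov}(F(x)).
$$

*Without coupling*, a perturbation of cell $j$ decays as $e^{-t/\tau_j}$. *With coupling*, it is passed on to other cells in proportion to $F_j'(x_j(t))$. For a steep sigmoid this factor is usually near zero and occasionally very large. Noise can keep its mean bounded, but its mean square diverges with the slope. It is also correlated with the perturbation it multiplies. These are the difficulties that the next section has to overcome.

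## III. Weak Coupling Criterion

The criterion uses the quantities in Table I.

**Table I.** Quantities in the criterion. The maximum defining $q$ is over $d\in[0,1]$ and correlation matrices $C$ such that $\mathbf{Cr}-dC$ is positive semidefinite.

| Symbol | Meaning | Definition |
|---|---|---|
| $q$ | effective noise fraction | $\max\ d/\sqrt{\Vert C\Vert}$ |
| $\varepsilon$ | effective coupling | $\tau_{\max}\,\Vert\mathrm{diag}(\sigma)^{-1}G\Vert\,/\sqrt{q\,\tau_{\min}}$ |
| $\alpha$ | decay rate | $1-\max(8\varepsilon,\,128\varepsilon^2)$ |
| $\lvert x\rvert_\sigma$ | distance in noise units | $\big(\sum_j\tau_j^2x_j^2/\sigma_j^2\big)^{1/2}$ |

The choices $C=I$ and $C=\mathbf{Cr}$ give

$$
q\ \ge\ \max\big\{\lambda_{\min}(\mathbf{Cr}),\ \lambda_{\max}(\mathbf{Cr})^{-1/2}\big\}>0. \tag{2}
$$

Thus $q$ stays away from zero if every cell has a fixed share of private noise, or if the spectrum of $\mathbf{Cr}$ stays bounded.

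**Theorem 1.** *Let $x$ and $\tilde x$ solve Eq. (1) with the same noise, from any two deterministic initial states. For all $t\ge0$,*

$$
\big(\mathbb E\,|x(t)-\tilde x(t)|_\sigma^2\big)^{1/2}\le 1.03\,e^{-\alpha t/\tau_{\max}}\,|x(0)-\tilde x(0)|_\sigma . \tag{3}
$$

*In particular, if $\varepsilon\le1/12$ then $\alpha\ge1/9$, and the network converges exponentially to its unique stationary distribution in the quadratic Wasserstein distance.*

Equation (3) holds at every coupling strength. When $\alpha<0$ it limits the growth rate of perturbations, again uniformly in size and slope.

To prove it, we first change variables. Take an admissible pair $(d,C)$ with $d>0$. Write $W=\sqrt d\,B+B'$, where $B$ and $B'$ are independent Wiener processes with covariances $C$ and $\mathbf{Cr}-dC$. Set $\tau_jx_j/(\sigma_j\sqrt d)=y_j+v_j$, where

$$
dv_j=-\frac{v_j}{\tau_j}\,dt+\frac{\mu_j\,dt+\sigma_j\,dB_j'}{\sigma_j\sqrt d},\qquad v_j(0)=0.
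$$

Conditional on the whole path of $B'$, the function $v$ is deterministic, and $y$ is the Markov process

$$
dy=\big[-Dy+Hf(t,y)\big]dt+dB. \tag{4}
$$

Here $D=\mathrm{diag}(1/\tau_j)$ and $H=\mathrm{diag}(\sigma)^{-1}G/\sqrt d$. Each $f_k(t,y_k)=F_k\big(\sigma_k\sqrt d\,(y_k+v_k(t))/\tau_k\big)$ is a sigmoid in $y_k$. Put $\gamma=\|H\|$. The Jacobian $J(t,s)=\partial y(t)/\partial y(s)$ satisfies

$$
\partial_tJ=\big[-D+H\,\mathrm{diag}(\ell(t))\big]J,\qquad \ell_k(t)=\partial_yf_k(t,y_k(t))\ge0. \tag{5}
$$

The main step is a pair of short-time estimates.

**Proposition.** *Suppose $h\le\tau_{\min}/16$ and $\gamma\sqrt{\|C\|h}\le1/64$. Start Eq. (4) from any state at any time $s\geq 0$. For $0<t\le h$, every cell $k$ and every deterministic vector $w$,*

$$
y_k(s+t)\ \text{has a density bounded by}\ \frac1{2\sqrt t}, \tag{6}
$$

$$
\big\|\big(J(s+t,s)-e^{-Dt}\big)w\big\|_2\le1.8\,\gamma\sqrt t\,|w|. \tag{7}
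$$

Each estimate is used to prove the other. If the network responds weakly, it cannot cancel the noise of any cell, which gives Eq. (6). If no cell lingers near its threshold, the network responds weakly, which gives Eq. (7). Section VII closes this loop by a continuity argument.

*Proof of Theorem 1.* Choose $(d,C)$ attaining $q$, so that $\varepsilon=\gamma\|C\|^{1/4}\tau_{\max}/\sqrt{\tau_{\min}}$. Set

$$
p=\max(1,16\varepsilon),\qquad h=\frac{\tau_{\min}}{16p^2\sqrt{\|C\|}} .
$$

Then $\gamma\sqrt{\|C\|h}\le\varepsilon/(4p)\le1/64$, so the Proposition applies. Also $\gamma\sqrt h=4p\varepsilon h/\tau_{\max}$. By Eq. (7) and the Markov property, each step of length $h$ multiplies $\|J(\cdot,0)w\|_2$ by at most

$$
e^{-h/\tau_{\max}}+7.2\,p\varepsilon h/\tau_{\max}\le e^{-(1-8p\varepsilon)h/\tau_{\max}}=e^{-\alpha h/\tau_{\max}},
$$

where we used $7.2\,e^{1/16}<8$. A final step of length $t'<h$ contributes at most $(1+1.8e^{1/16}/64)\,e^{-t'/\tau_{\max}}$. Therefore

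$$
\|J(t,0)w\|_2\le1.03\,e^{-\alpha t/\tau_{\max}}|w|. \tag{8}
$$

Integrating along the segment between the two initial states and averaging over $B'$ gives Eq. (3).

Every solution of Eq. (1) is an Ornstein–Uhlenbeck process plus a bounded term. Hence a stationary distribution exists, and any such distribution has finite moments. When $\alpha>0$, uniqueness and convergence follow by drawing $\tilde x(0)$ from it. ∎

## IV. Example Networks and Results

In this section $\tau_j=\sigma_j=1$, so the criterion reads $\|G\|\le\sqrt q/12$.

**Network I.** First let each cell have input correlation $0.3$ with at most four neighbors on either side, as in Fig. 6 of [3]. Then $\lambda_{\max}(\mathbf{Cr})\le3.4$, and $\|G\|\le0.06$ suffices at every size and slope. This admits dense random matrices with independent entries $\pm a/\sqrt N$ for a small fixed $a$. Their spectral norm tends to $2a$, while their absolute row and column sums grow as $\sqrt N$.

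**Network II.** Next divide the cells into pools of at most $n$ cells. Cells in a pool receive identical noise, and different pools receive independent noise. The diffusion is then degenerate, and a cell in a pool of two or more has no private noise. Nevertheless $\lambda_{\max}(\mathbf{Cr})\le n$, so $\|G\|\le n^{-1/4}/12$ suffices for any number of pools.

**Network III.** Finally let all cells share one common input, so that $c_{jk}=c\in[0,1)$ for $j\ne k$. Equation (2) gives $q\ge1-c$. One might expect the common input to help as well, since it also moves cells across their thresholds. In the worst case it does not, even for the mean activity.

**Theorem 2.** *Fix $c\in[0,1)$ and $g,T>0$, and put $\theta=g/\sqrt{1-c}$. Let $L(T)$ be the supremum of*

$$
\frac{|\mathbb E\,x(T)-\mathbb E\,\tilde x(T)|}{|x(0)-\tilde x(0)|}
$$

*over all pairs of distinct initial states and all networks (1), of any size, with $\tau_j=\sigma_j=1$, uniform input correlation $c$ and $\|G\|\le g$. Then*

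$$
e^{(\theta/\sqrt\pi-1)T}\ \le\ L(T)\ \le\ 1.03\,e^{(\max(8\theta,128\theta^2)-1)T}. \tag{9}
$$

The upper bound follows from Theorem 1. The lower bound is proved in Section VIII. There a feedforward circuit of arbitrarily small spectral norm removes the common input from a target population, which is left with only its private noise. Consequently the critical coupling $g_c$ for forgetting that is uniform over networks satisfies

$$
\frac{\sqrt{1-c}}{12}\le g_c\le\sqrt{\pi(1-c)} .
$$

In particular, no positive threshold works for all input correlation matrices, even though each cell receives noise of the same amplitude.

## V. Accuracy of the Reduction Method

We now take $\tau_j=1$. We may also take $\sigma_j=1$, since both Eq. (1) and the method of [3] keep their form under $x_j\mapsto x_j/\sigma_j$.

Let $Z$ be a centered normal vector with covariance $\mathbf{Cr}$. For a candidate mean $\hat m$ and covariance $\hat\Sigma$, put $\hat s_k=\hat\Sigma_{kk}^{1/2}$ and $\hat F_k=F_k(\hat m_k+\hat s_kZ_k)$. The self-consistent equations of Barreiro and Ly are

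$$
\hat m=\mu+G\hat\nu,\qquad 2\hat\Sigma=\mathbf{Cr}+G\mathbf M+\mathbf M^TG^T+G\,\mathrm{Cov}(\hat F)\,G^T, \tag{10}
$$

where $\hat\nu=\mathbb E\hat F$ and $\mathbf M=\mathbb E[\hat FZ^T]/\sqrt2$.

**Theorem 3.** *Let $\tau_j=\sigma_j=1$, $\|\mathbf{Cr}\|\le\Lambda$ and $g=\|G\|\le\Lambda^{-1/4}/16$. There is a constant $K$, depending only on $\Lambda$, such that in the stationary state:*

*(a) $\|\Sigma\|\le K$ and $\|\mathrm{Cov}(F(x))\|\le K$.*

*(b) The density of each $x_k$ is within $Kg$, in $L^\infty$, of the normal density with mean $m_k$ and variance $1/2$.*

*(c) Equation (10) has a solution, and every solution satisfies*

$$
\frac1N\sum_j(\hat m_j-m_j)^2+\frac1N\sum_{j,k}(\hat\Sigma_{jk}-\Sigma_{jk})^2\le Kg^4, \tag{11}
$$

$$
\frac1N\sum_j\Big[(\hat\nu_j-\nu_j)^2+\big(\mathrm{Var}\,\hat F_j-\mathrm{Var}\,F_j(x_j)\big)^2\Big]\le Kg^2. \tag{12}
$$

The derivation is in Section IX. The second sum in Eq. (11) has $N^2$ terms but is divided only by $N$. The root mean square error of a covariance is therefore $O(g^2/\sqrt N)$. In a dense, strongly scaled network, this is smaller by a factor of order $g$ than a single synaptic weight. Within its range of coupling, the theorem accounts for the insensitivity to size seen in [3].

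## VI. Discussion

Several lines of work give conditions under which a network forgets its initial state. We summarize them and their relation to the present results.

Contraction theory gives pathwise bounds that survive the addition of noise [4], and sharp matrix conditions are now known for rate networks [5]. These require a bound on the slopes. Eberle's componentwise reflection couplings [6] give size-independent convergence for interactions that are small in an $\ell^1$-Lipschitz sense. For Eq. (1), this involves both the slopes and the absolute column sums of $G$. Monmarché [7] obtains Wasserstein contraction for elliptic diffusions at high diffusivity, with conditions that depend on the worst local expansion rate of the drift. Spectral conditions that tolerate strong scaling are known for equilibrium spin systems [8, 9]. Their proofs use symmetric couplings and an explicit Gibbs measure, which Eq. (1) lacks.

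That noise makes the flow of a rough drift regular is a classical theme [10–12], and we borrow from it the idea of controlling time integrals of $F'$ instead of $F'$ itself. Those general estimates depend on the dimension or on the size of the whole drift vector, which here can be of order $\sqrt N$. Our contribution is an estimate made one cell at a time, in a Hilbert norm on which $G$ acts through its spectral norm. It is paired with a density bound that needs no ellipticity.

For large random networks, mean-field theory predicts that noise suppresses chaos [13]. Schuecker, Goedeke and Helias [14] found that in continuous time it does so even when the instantaneous Jacobian is unstable. Theorem 1 is a rigorous statement of this kind for every fixed connectivity. Cancellation of shared input is familiar in balanced networks [15], and Engelken et al. [16] showed that it hinders the suppression of chaos. Theorem 2 uses the same mechanism and shows that it costs arbitrarily little spectral norm. Finally, Clark [17] derives cell-resolved covariances for typical large random networks by a cavity method. Theorem 3 is confined to weak coupling, but it is a proved bound at finite size, for arbitrary connectivity and correlated inputs.

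Our results have limitations. The constants $1/12$ and $1/16$ are conservative, and they do not reach the stronger couplings simulated in [3]. We have not shown that the dependence on $\tau_{\max}/\tau_{\min}$, or the power of $\lambda_{\max}$ in Eq. (2), is optimal. Theorem 3 needs equal time constants. It bounds the spectrum of the firing covariance, but not the method's error in the off-diagonal entries of that matrix. The exact value of $g_c$ remains open.

## VII. Appendix: Derivation of Equations (6)–(7)

Let

$$
\omega(t)=\sup\big\|(J(s+t,s)-e^{-Dt})w\big\|_2,
$$

where the supremum is over starting times, starting states and unit vectors $w$. For $t_*\le h$ we prove two implications:

- **A.** If $\omega(t)\le2\gamma\sqrt t$ for $t\le t_*$, then Eq. (6) holds for $t\le t_*$.
- **B.** If Eq. (6) holds for $t\le t_*$, then $\omega(t)\le1.8\gamma\sqrt t$ for $t\le t_*$.

These imply the Proposition. If $\gamma=0$ then $\omega=0$ and A suffices. Otherwise, note that for a given network the coefficients in Eq. (5) are bounded. So $\omega$ is Lipschitz on $[0,h]$ with $\omega(0)=0$, and the hypothesis of A holds for some $t_*>0$. Take the largest such $t_*\le h$. Then A and B give $\omega(t_*)\le1.8\gamma\sqrt{t_*}$, and continuity forces $t_*=h$.

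Below we shift time so that the process starts at $0$, and we fix $0<t\le t_*$.

### A. A weak response gives a bounded density

Let $M_r=\mathbb E_r\,y_k(t)$. The Clark–Ocone formula [18] for Eq. (4) reads

$$
dM_r=\big(\mathbb E_rJ(t,r)^Te_k\big)\cdot dB_r .
$$

Put $\rho=t-r$ and $\beta=2\gamma\sqrt{\|C\|}$. By hypothesis $\|\mathbb E_rJ(t,r)-e^{-D\rho}\|\le2\gamma\sqrt\rho$. Since $|C^{1/2}e_k|=1$, the quadratic variation rate $a_r=|C^{1/2}\mathbb E_rJ(t,r)^Te_k|^2$ lies between

$$
a_-(\rho)=(1-\rho/\tau_k-\beta\sqrt\rho)^2\quad\text{and}\quad a_+(\rho)=(1+\beta\sqrt\rho)^2 .
$$

Define

$$
V(\rho)=\int_0^\rho a_+\ \ge\rho,\qquad \Theta(\rho)=\int_0^\rho\frac{a_+-a_-}{2V}.
$$

Since $a_+-a_-\le4\beta\sqrt\rho+2\rho/\tau_k$, we have $\Theta(t)\le4\beta\sqrt t+t/\tau_k\le3/16$.

Let $\phi\ge0$ be smooth with compact support, and let $n_V$ be the centered normal density with variance $V$. Set $\psi(\rho,\cdot)=e^{\Theta(\rho)}\,\phi*n_{V(\rho)}$. From $n_V''\ge-n_V/V$ we get $\psi''\ge-\psi/V$, and hence

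$$
-\partial_\rho\psi+\frac{a_r}2\psi''=-\Theta'\psi-\frac{a_+-a_r}2\psi''\le\Big(-\Theta'+\frac{a_+-a_-}{2V}\Big)\psi=0 .
$$

By Itô's formula, $\psi(t-r,M_r)$ is a bounded supermartingale. Thus

$$
\mathbb E\,\phi(y_k(t))\le\psi(t,M_0)\le\frac{e^{3/16}}{\sqrt{2\pi t}}\int\phi\le\frac1{2\sqrt t}\int\phi,
$$

which is Eq. (6). Comparison functions of this kind are used for controlled martingales in [19].

### B. A bounded density gives a weak response

By Eq. (6), the Markov property and $\int\partial_yf_k\,dy\le1$, each $\ell=\ell_k$ satisfies

$$
\mathbb E_r\,\ell(r')\le\frac1{2\sqrt{r'-r}},\qquad 0\le r<r'\le t. \tag{13}
$$

*Two norms.* Let $\mathcal D_n$ be the partition of $[0,t]$ into $2^n$ equal intervals. For bounded functions on $[0,t]$ define

$$
[a]_1=\int_0^t|a|,\qquad [a]_\star^2=\sum_{n\ge0}2^{n/4}\sum_{I\in\mathcal D_n}\Big(\int_Ia\Big)^2 .
$$

Both norms are monotone: $|a|\le b$ implies $[a]\le[b]$. Both are bounded by a multiple of the $L^2[0,t]$ norm. The second is a weighted sum of squares of linear functionals, so for vector functions

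$$
\sum_j[(Ha)_j]_\star^2\le\gamma^2\sum_k[a_k]_\star^2 . \tag{14}
$$

Put $\kappa^2=\sum_{n\geq0}2^{-n/4}<6.29$. Up to a null set, each interval $[0,r]$ is a disjoint union of dyadic intervals, at most one from each $\mathcal D_n$. The Cauchy–Schwarz inequality then gives

$$
\sup_{r\le t}\Big|\int_0^ra\Big|\le\kappa\,[a]_\star . \tag{15}
$$

*Size of $\ell$.* For an interval $I\subset[s,t]$, ordering the two times and applying Eq. (13) gives

$$
\mathbb E_s\Big(\int_I\ell\Big)^2\le2\sqrt{|I|}\ \mathbb E_s\int_I\ell .
$$

Apply this to the intersections of the dyadic intervals with $[s,t]$, and sum. Together with Eq. (13), this yields

$$
\mathbb E_s[\ell1_{[s,t]}]_1\le\sqrt t,\qquad \mathbb E_s[\ell1_{[s,t]}]_\star^2\le\sum_n2^{n/4}\cdot2\sqrt{2^{-n}t}\cdot\sqrt t=2\kappa^2t. \tag{16}
$$

Applying Eq. (13) twice also gives

$$
\mathbb E[\ell]_1^2\le\frac12\int_0^t\!\!\int_r^t\frac{dr'\,dr}{\sqrt{r(r'-r)}}=\frac{\pi t}2. \tag{17}
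$$

*One cell.* The following lemma handles the correlation between $\ell$ and the perturbation. Its last step is the classical Garsia–Neveu argument [20].

**Lemma.** *Let $\phi$ be a bounded, continuous, adapted process, and let $\phi_r^*=\sup_{r'\le r}|\phi(r')|$. Then*

$$
\big\|[\ell\phi]_1\big\|_2\le2\sqrt t\,\|\phi_t^*\|_2,\qquad \big\|[\ell\phi]_\star\big\|_2\le2\kappa\sqrt{2t}\,\|\phi_t^*\|_2 .
$$

*Proof.* Let $[\cdot]$ be either norm, and let $Q=\sqrt t$ or $Q=\kappa\sqrt{2t}$ accordingly. By Eq. (16), $\mathcal L_r=[\ell1_{[r,t]}]$ satisfies $\mathbb E_r\mathcal L_r\le Q$.

We use the following rule twice. Suppose $X$ and $X'$ are bounded continuous processes, not necessarily adapted, with $\mathbb E_rX_r\le\mathbb E_rX_r'$. If $\Xi$ is bounded, continuous, adapted and nondecreasing, then

$$
\mathbb E_s\int_s^tX\,d\Xi\le\mathbb E_s\int_s^tX'\,d\Xi .
$$

This follows from Riemann sums evaluated at right endpoints.

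As functions of time,

$$
\ell\,|\phi|\,1_{[s,t]}\le\ell\,\phi^*1_{[s,t]}=\phi_s^*\,\ell1_{[s,t]}+\int_s^t\ell1_{[r,t]}\,d\phi_r^* .
$$

Monotonicity, the triangle inequality and the rule give

$$
\mathbb E_s\big[\ell|\phi|1_{[s,t]}\big]\le\mathbb E_s\Big(\phi_s^*\mathcal L_s+\int_s^t\mathcal L_r\,d\phi_r^*\Big)\le Q\,\mathbb E_s\phi_t^* .
$$

Now $\Xi_r=[\ell|\phi|1_{[0,r]}]$ is bounded, continuous, adapted and nondecreasing, with $\Xi_0=0$. The last display shows that $\mathbb E_r(\Xi_t-\Xi_r)\le Q\,\mathbb E_r\phi_t^*$. By the rule again,

$$
\mathbb E\,\Xi_t^2=2\,\mathbb E\int_0^t(\Xi_t-\Xi_r)\,d\Xi_r\le2Q\,\mathbb E(\phi_t^*\,\Xi_t).
$$

Hence $\|\Xi_t\|_2\le2Q\|\phi_t^*\|_2$. Since $[\ell\phi]\le\Xi_t$, the lemma follows. ∎

*The network.* Let $|w|=1$, and write $\delta(r)=J(r,0)w=e^{-Dr}w+u(r)$. Set $S(r)=\int_0^rH\,\mathrm{diag}(\ell)\,\delta$. By Eq. (5),

$$
u(r)=S(r)-\int_0^rDe^{-D(r-r')}S(r')\,dr' .
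$$

Since $t\le\tau_{\min}/16$, it follows that

$$
\sup_r|u_j(r)|\le\tfrac{17}{16}\sup_r|S_j(r)|,\qquad \|u(t)\|_2\le\tfrac{17}{16}\sup_r\|S(r)\|_2 .
$$

Let $U_k=\|\sup_{r\le t}|u_k(r)|\|_2$ and $U^2=\sum_kU_k^2$, which is finite. As $|\delta_k|\le|w_k|+|u_k|$, Eq. (16) and the Lemma give

$$
\big\|[\ell_k\delta_k]_\star\big\|_2\le\kappa\sqrt{2t}\,(|w_k|+2U_k).
$$

Combining this with Eqs. (14) and (15), and using $\gamma\sqrt t\le1/64$, we find

$$
U\le\tfrac{17}{16}\sqrt2\,\kappa^2\gamma\sqrt t\,(1+2U)\le0.148\,(1+2U).
$$

Thus $U\le0.211$. Finally $|S(r)|^2\le\gamma^2\sum_k[\ell_k\delta_k]_1^2$, so Eq. (17) and the Lemma give

$$
\|u(t)\|_2\le\tfrac{17}{16}\,\gamma\sqrt t\,\big(\sqrt{\pi/2}+2U\big)\le1.8\,\gamma\sqrt t .
$$

This proves B and completes the proof of the Proposition. ∎

## VIII. Appendix: Cancellation of Common Input

Here we prove the lower bound in Eq. (9). Write $W_j=\sqrt c\,W_0+\sqrt{1-c}\,W_j'$ with independent Wiener processes, and define

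$$
\xi(t)=\sqrt c\int_0^te^{-(t-r)}dW_0(r),\qquad (\mathcal KY)(t)=\int_0^te^{-(t-r)}Y(r)\,dr .
$$

Let $\zeta_j$ be independent stationary Ornstein–Uhlenbeck processes driven by $\sqrt{1-c}\,W_j'$. Each has variance $(1-c)/2$. A cell that starts at $\zeta_j(0)$, and whose bias plus synaptic input is $Y$, has activity $\xi+\zeta_j+\mathcal KY$.

We may use such random initial states: by averaging, the bound defining $L(T)$ extends to random pairs with a deterministic difference. Let $\|\cdot\|_T$ be the mean square norm on processes, $\|Y\|_T^2=\mathbb E\int_0^TY^2$. The filter $\mathcal K$ has norm at most $1$.

### A. Signals available at negligible coupling

Call a square integrable process $Y$, depending only on $W_0$, *available* if the following holds. For every $\eta>0$ there are a network with $\|G\|\le\eta$ and $x_j(0)=\zeta_j(0)$, and a readout $\tilde Y=b+a\cdot F(x)$, such that

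$$
|a|\le\eta,\qquad\|\tilde Y-Y\|_T\le\eta .
$$

Placing networks side by side shows that the available processes form a linear space.

*If $Y$ is available, then so is $\xi+\mathcal KY$.* To see this, add $n$ cells that each receive $\tilde Y$ and have transfer function $\frac12(1+\tanh(x/R))$. The enlarged coupling matrix has norm at most $\eta(1+\sqrt n)$. Read out $n^{-1}\sum_jR\tanh(x_j/R)$ from the new cells, which takes a weight vector of norm $2R/\sqrt n$. With $X_j=\xi+\zeta_j+\mathcal KY$, this readout differs from $\xi+\mathcal KY$ in $\|\cdot\|_T$ by at most

$$
\eta+\|R\tanh(X_1/R)-X_1\|_T+\sqrt{T/n}.
$$

The coupling norm, the weight norm and this error all become small if we choose $R$ large, then $n$ large, then $\eta$ small.

Now put $Y_0=0$ and $Y_{i+1}=Y_i-(\xi+\mathcal KY_i)$. Each $Y_i$ is available, and by induction

$$
\xi+\mathcal KY_i=(1-\mathcal K)^i\xi .
$$

The causal filter $1-\mathcal K$ has gain $|\lambda|/\sqrt{1+\lambda^2}<1$ at frequency $\lambda$. Extend $\xi$ by zero outside $[0,T]$. Plancherel's theorem and dominated convergence then give

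$$
\|\xi+\mathcal KY_i\|_T\to0\qquad(i\to\infty). \tag{18}
$$

### B. The target population

Fix $0<g'<g$ and $F(x)=\frac12(1+\tanh(x/\rho))$ with $\rho>0$. Take a network whose readout $\tilde Y$ approximates $Y_i$ with tolerance $\eta$. Add $n$ cells with transfer function $F$. Each receives $\tilde Y-g'/2$, and they are coupled all-to-all with weight $g'/n$. The full coupling matrix has norm at most $g'+\eta(1+\sqrt n)$, which is below $g$ for small $\eta$.

Start the new cells at $\zeta_j(0)+z_0$. Their activities are $e+\zeta_j+z$, where $e=\xi+\mathcal K\tilde Y$ and

$$
\dot z=-z+\frac{g'}n\sum_j\Big(F(e+\zeta_j+z)-\frac12\Big),\qquad z(0)=z_0 .
$$

Put $\Phi(z)=\mathbb EF(\zeta_1(0)+z)-\frac12$, and let $\bar z$ solve $\dot{\bar z}=-\bar z+g'\Phi(\bar z)$ with $\bar z(0)=z_0$. The average of $F(\zeta_j+\bar z)$ over $j$ has variance at most $1/n$. Gronwall's inequality therefore gives

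$$
\mathbb E|z(T)-\bar z(T)|\le K'\big(\|e\|_T+n^{-1/2}\big),
$$

with $K'$ depending only on $\rho$, $g$ and $T$. By Eq. (18), the right side is arbitrarily small if we take $i$ and $n$ large and then $\eta$ small.

Compare the runs with $z_0>0$ and $z_0=0$. They differ only in the target population, and by the same amount in each of its cells. In the second run $\bar z=0$, because $\Phi(0)=0$. Hence $L(T)\ge\bar z(T)/z_0$, and letting $z_0\to0$ gives

$$
L(T)\ge e^{(g'\Phi'(0)-1)T}.
$$

As $\rho\to0$, $\Phi'(0)$ tends to the density of $\zeta_1(0)$ at zero, which is $1/\sqrt{\pi(1-c)}$. Letting $g'\to g$ completes the proof of Theorem 2. ∎

## IX. Appendix: Derivation of the Error Bounds

Here we prove Theorem 3. Write $C=\mathbf{Cr}$. The constant $K$ may change from line to line. It and the constants in $O(\cdot)$ depend only on $\Lambda$, and for matrices $O(\cdot)$ refers to the spectral norm.

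The Proposition applies with $d=1$, $\gamma=g$ and $h=1/(16\sqrt\Lambda)$. Also $\varepsilon\le1/16$, so Eq. (8) holds with $\alpha\ge1/2$. By Eq. (6) and the Markov property,

$$
\mathbb E_sF_k'(x_k(t))\le\tfrac12\big((t-s)\wedge h\big)^{-1/2}\qquad(t>s). \tag{19}
$$

### A. Mean responses

Define the following functions of the initial state:

$$
X_t=\mathbb E_0J(t,0),\qquad Y_t=\mathbb E_0\big[\mathrm{diag}(F'(x(t)))\,J(t,0)\big],\qquad \Pi_t=\mathbb E_0\,\mathrm{diag}(F'(x(t))).
$$

We claim that, uniformly in that state,

$$
X_t=e^{-t}I+O(ge^{-t/2}),\qquad Y_t=e^{-t}\Pi_t+O(ge^{-t/2}). \tag{20}
$$

Use the partition $t_0=0$, $t_{i+1}=t_i+h_i$ with $h_i=h\wedge\frac12(t-t_i)$, which accumulates at $t$. For a unit vector $w$,

$$
J(t,0)w-e^{-t}w=\sum_{i\geq0}\Delta_i,\qquad \Delta_i=e^{-(t-t_{i+1})}\big(J(t_{i+1},t_i)-e^{-h_i}I\big)J(t_i,0)w .
$$

Equations (7) and (8) give

$$
\|\Delta_i\|_2\le Kg\,e^{-t/2}\,h_i^{1/2}e^{-(t-t_i)/2}.
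$$

The $h_i$ equal $h$ until $t-t_i\le2h$, and halve at each step thereafter. Hence

$$
\sum_ih_i^{1/4}e^{-(t-t_i)/2}\le K(t\wedge h)^{1/4}. \tag{21}
$$

Summing the bounds on $\|\Delta_i\|_2$ proves the first claim.

For the second, note that $\Delta_i$ is known at time $t_{i+1}$. In $\mathbb E[F_k'(x_k(t))\Delta_{i,k}]$ we may therefore replace $F_k'(x_k(t))$ by $R_{ik}=\mathbb E_{t_{i+1}}F_k'(x_k(t))$. By Eq. (19), $0\le R_{ik}\le h_i^{-1/2}$ and $\mathbb ER_{ik}\le(t\wedge h)^{-1/2}$. So $\|R_{ik}\|_2\le h_i^{-1/4}(t\wedge h)^{-1/4}$. Applying the Cauchy–Schwarz inequality in each coordinate,

$$
\big|\mathbb E\big[\mathrm{diag}(F'(x(t)))\,\Delta_i\big]\big|\le h_i^{-1/4}(t\wedge h)^{-1/4}\|\Delta_i\|_2 .
$$

Summing with Eq. (21) proves Eq. (20).

### B. Stationary covariances

Now start from the stationary distribution. The Clark–Ocone formula gives

$$
F(x(T))=\mathbb E_0F(x(T))+\int_0^TY_{T-r}(x(r))\,dW_r,
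$$

and the same holds for $x(T)$ with $X$ in place of $Y$. By Eqs. (19) and (20), the first term is a function of $x(0)$ whose Lipschitz constant tends to zero as $T\to\infty$. The Itô isometry therefore yields

$$
\mathrm{Cov}(F(x))=\int_0^\infty\mathbb E[Y_tCY_t^T]\,dt,\qquad \mathrm{Cov}(F(x),x)=\int_0^\infty\mathbb E[Y_tCX_t^T]\,dt .
$$

Let $A=\mathbb E\,\Pi_t=\mathrm{diag}(\mathbb EF_k'(x_k))$. Equation (19) gives $\|A\|\le K$ and $\|\Pi_t\|\le(t\wedge h)^{-1/2}$. As $\Pi_t$ is diagonal and nonnegative, we also have $\|\mathbb E\,\Pi_t^2\|\le K(t\wedge h)^{-1/2}$. These singularities are integrable, so inserting Eq. (20) gives

$$
\|\mathrm{Cov}(F(x))\|\le K,\qquad \mathrm{Cov}(F(x),x)=\tfrac12AC+O(g).
$$

Stationarity and Itô's formula give the exact relations $m=\mu+G\nu$ and

$$
2\Sigma=C+G\,\mathrm{Cov}(F(x),x)+\mathrm{Cov}(x,F(x))\,G^T .
$$

Thus

$$
\Sigma=\tfrac12C+\tfrac14\big(GAC+CAG^T\big)+O(g^2), \tag{22}
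$$

and part (a) follows.

### C. Single cell distributions

We use Stein's method [21]. The drift of $x_k$ is $-(x_k-m_k)+I_k$, where $I_k=\sum_lg_{kl}(F_l(x_l)-\nu_l)$. Part (a) gives $\|I_k\|_2\le Kg$.

For a bounded continuous $\phi$, put $\bar\phi=\mathbb E\,\phi(m_k+Z_k/\sqrt2)$ and

$$
\psi(x)=2\int_{-\infty}^x\big(\phi(y)-\bar\phi\big)\,e^{(x-m_k)^2-(y-m_k)^2}dy .
$$

Then $\frac12\psi'-(x-m_k)\psi=\phi-\bar\phi$. For $x\le m_k$ the exponential is at most $e^{-(y-x)^2}$. For $x\ge m_k$ the same is true after writing the integral as minus the integral over $[x,\infty)$. It follows that $|\psi|\le3$ whenever $0\le\phi\le1$ or $\int|\phi|\le1$.

Applying stationarity to an antiderivative of $\psi$, we obtain for all such $\phi$

$$
|\mathbb E\,\phi(x_k)-\bar\phi|=|\mathbb E[I_k\psi(x_k)]|\le Kg. \tag{23}
$$

This proves part (b). It also applies to $\phi=F_k$, $F_k^2$ and $F_k'$.

### D. Comparison with the self-consistent equations

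The second equation in (10) can be written as

$$
\hat\Sigma=\mathrm{Cov}\big(Z/\sqrt2+G\hat F/2\big)+\tfrac14G\,\mathrm{Cov}(\hat F)\,G^T .
$$

The right side is always positive semidefinite. Equation (10) therefore defines a continuous map of $(\hat m,\hat s)\in\mathbb R^N\times[0,\infty)^N$ into a bounded subset of the same set. Brouwer's theorem gives a solution.

Consider any solution, and put $\hat A=\mathrm{diag}(\sqrt2\,\mathbb E[Z_k\hat F_k])$, so that $\|\hat A\|\le\sqrt2$. Since $\mathbb E[Z_l\mid Z_k]=c_{kl}Z_k$, we have $\mathbf M=\frac12\hat AC$.

Expanding each $\hat F_k$ in orthonormal Hermite polynomials gives $\mathrm{Cov}(\hat F)=\sum_{n\ge1}D_nC^{\circ n}D_n$. Here $C^{\circ n}$ is the entrywise power, and the $D_n$ are diagonal with $\sum_nD_n^2\le I$. Entrywise multiplication by a correlation matrix does not increase the spectral norm (Schur's inequality), so $\|\mathrm{Cov}(\hat F)\|\le\Lambda$. Therefore

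$$
\hat\Sigma=\tfrac12C+\tfrac14\big(G\hat AC+C\hat AG^T\big)+O(g^2). \tag{24}
$$

In particular $|\hat s_k^2-\frac12|\le Kg$.

For $0\le\phi\le1$, consider $\mathbb E\,\phi(a+sZ_k)$ and $\mathbb E[Z_k\phi(a+sZ_k)]$ as functions of $(a,s)$. Both are bounded by $1$. Differentiating the normal density shows that their gradients are bounded by an absolute constant for $s\ge1/2$. So moving $s$ from $1/\sqrt2$ to $\hat s_k$ changes them by at most $Kg$.

At $s=1/\sqrt2$, the first function is $1$-Lipschitz in $a$, and integration by parts gives

$$
\sqrt2\,\mathbb E\big[Z_kF_k(a+Z_k/\sqrt2)\big]=\mathbb E\,F_k'(a+Z_k/\sqrt2).
$$

Combining these facts with Eq. (23),

$$
|\hat\nu_k-\nu_k|\le Kg+|\hat m_k-m_k|,\qquad |\hat A_{kk}-A_{kk}|\le K\big(g+|\hat m_k-m_k|\big). \tag{25}
$$

The first bound also holds for the second moments of the firing rates.

Since $\hat m-m=G(\hat\nu-\nu)$, Eq. (25) gives $|\hat m-m|\le g\,(Kg\sqrt N+|\hat m-m|)$. As $g\le1/16$,

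$$
|\hat m-m|\le Kg^2\sqrt N .
$$

Substituting this into Eq. (25) proves Eq. (12), and shows that $\|\hat A-A\|_F\le Kg\sqrt N$ in the Frobenius norm. Finally, subtracting Eq. (22) from Eq. (24) gives

$$
\|\hat\Sigma-\Sigma\|_F\le\tfrac12g\Lambda\|\hat A-A\|_F+Kg^2\sqrt N\le Kg^2\sqrt N .
$$

This proves Eq. (11) and completes the proof of Theorem 3. ∎

## References

[1] M. R. Cohen and A. Kohn, Nat. Neurosci. **14**, 811 (2011).

[2] H. R. Wilson and J. D. Cowan, Biophys. J. **12**, 1 (1972).

[3] A. K. Barreiro and C. Ly, *A practical approximation method for firing rate models of coupled neural networks with correlated inputs*, arXiv:1702.03474 (2017).

[4] Q.-C. Pham, N. Tabareau, and J.-J. Slotine, IEEE Trans. Autom. Control **54**, 816 (2009).

[5] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, arXiv:2604.00119 (2026).

[6] A. Eberle, Probab. Theory Relat. Fields **166**, 851 (2016).

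[7] P. Monmarché, Ann. Henri Lebesgue **6**, 941 (2023).

[8] R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).

[9] R. Eldan, F. Koehler, and O. Zeitouni, Probab. Theory Relat. Fields **182**, 1035 (2022).

[10] A. M. Davie, Int. Math. Res. Not. **2007**, rnm124 (2007).

[11] S.-E. A. Mohammed, T. K. Nilssen, and F. N. Proske, Ann. Probab. **43**, 1535 (2015).

[12] R. Catellier and M. Gubinelli, Stoch. Process. Appl. **126**, 2323 (2016).

[13] L. Molgedey, J. Schuchhardt, and H. G. Schuster, Phys. Rev. Lett. **69**, 3717 (1992).

[14] J. Schuecker, S. Goedeke, and M. Helias, Phys. Rev. X **8**, 041029 (2018).

[15] A. Renart et al., Science **327**, 587 (2010).

[16] R. Engelken, A. Ingrosso, R. Khajeh, S. Goedeke, and L. F. Abbott, PLoS Comput. Biol. **18**, e1010590 (2022).

[17] D. G. Clark, arXiv:2604.23489 (2026).

[18] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006).

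[19] S. N. Armstrong and O. Zeitouni, Ann. Appl. Probab. **26**, 1467 (2016).

[20] C. Dellacherie and P.-A. Meyer, *Probabilities and Potential B* (North-Holland, 1982), Chap. VI.

[21] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method* (Springer, 2011).
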